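# Exact Restricted Isometry Bounds for Optimal Thresholding Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Luo proved that optimal $k$-thresholding (OT) and optimal $k$-thresholding pursuit (OTP) recover all $k$-sparse signals when the restricted isometry constant $\delta_k$ ($\delta_{k+1}$ for odd $k$) is below about $0.2275$. They asked whether this bound can be raised to $1/3$. We show that it cannot, and we find the exact bound. For every $k\ge2$, recovery from all initial points is guaranteed by $\delta_k<0.270399\ldots$, the positive root of $9\gamma^4+6\gamma^3+4\gamma^2+2\gamma=1$, and by no larger bound on $\delta_k$. No larger constant works for all $k$ even when the algorithms start at zero. More generally, we determine the exact bound on $\delta_s$ for recovery from all initial points, for every order $2\le s\le2k$. We also find how much the choice of stepsize can gain at order $k$. With exact line search, $\delta_k<2/7$ suffices for every $k\ge3$. When $k$ is a multiple of $8$, every larger bound admits a spurious point that is fixed under all stepsizes. The recovery guarantees include noisy measurements and compressible signals.

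## 1 Introduction

A basic task in compressed sensing is to reconstruct a sparse or compressible signal $x\in\mathbb R^n$ from measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is noise. A standard model for this task is
$$\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\}.\tag{1}$$
Algorithms for (1) are commonly compared through the restricted isometry property (RIP) of Candès and Tao [6]. One asks how small the constant $\delta_s$ of $A$ must be, for a given order $s$, to guarantee the recovery of every $k$-sparse signal.

For $\ell_1$-minimization this question is settled. Cai and Zhang [4] proved that $\delta_k<1/3$ suffices for $k\ge2$, and that two $k$-sparse signals can have the same measurements when $\delta_k=1/3$. At order $s=tk$, the sharp bound uniform in $k$ is $\sqrt{1-1/t}$ for $t\ge4/3$ [5] and $t/(4-t)$ for $t<4/3$ [12]. The same curve was recently obtained for the LASSO [13].

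Iterative hard thresholding [3] and hard thresholding pursuit [8] take a gradient step and keep the $k$ largest entries. The OT and OTP algorithms of Zhao [14] keep the $k$ entries that fit the measurements best. Zhao proved their convergence for $\delta_{2k}<0.5349$. Zhao and Luo [15] lowered the order to $k$ for even $k$ and to $k+1$ for odd $k$. Their bound is the root $\approx0.2275$ of $5\gamma^3+5\gamma^2+3\gamma=1$, and they asked whether it can be replaced by $1/3$. Sun, Zhou and Zhao [11] later added a stepsize and a momentum term and obtained the same constant. We know of no larger published constant at these orders.

The first contribution of this paper is the exact RIP bound for OT and OTP at every order. We define a function $\gamma:(0,2]\to(0,1)$ and prove, for $k\ge2$ and $2\le s\le2k$, that $\delta_s<\gamma(s/k)$ guarantees stable recovery from every initial point (Theorem 3.8). No larger bound does so (Theorem 4.1). For $t\le11/6$, the number $\gamma=\gamma(t)$ is the unique root in $(0,1)$ of
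$$\frac{4\gamma}{1+\gamma}=t\left(1-\frac1{(1+\sqrt{2+2\gamma})^2}\right).\tag{2}$$
In particular, $\gamma(1)=0.270399\ldots$. This answers the question of [15] in the negative and removes the distinction between even and odd $k$.

The second contribution concerns the stepsize. Exact line search raises the bound at order $k\ge3$ to $2/7$ (Theorem 5.2). When $8$ divides $k$, no stepsize rule guarantees recovery from all initial points under a larger bound (Theorem 5.3). Thus tuning the stepsize cannot close the gap to $1/3$ in general. As in [15, Section 3], all results assume that the thresholding subproblem is solved exactly.

The analysis in [15] estimates the residual from above and below separately. We instead compare the Gram matrix of the true support with one of its Schur complements. Several tools come from earlier work. Averaging over sparse subvectors is used in [4, 5, 12], and the proof of Lemma 3.3 uses pipage rounding [1]. Lemmas 3.4 and 3.7 are modelled on the Wielandt and Kantorovich inequalities [10]. Lemma 5.1 uses the hyperbolic relaxation and eigenvalue averaging of Blekherman, Dey, Shu and Sun [2]. Our examples are built from rank-one perturbations of a multiple of the identity, as are the examples for $\ell_1$-minimization in [4, 7].

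Section 2 describes the algorithms. Section 3 proves the guarantee, and Section 4 shows that it is sharp. Section 5 treats arbitrary stepsizes. Section 6 compares the bounds, and Section 7 concludes.

*Notation.* Throughout, $k\ge2$ and $2\le s\le2k$ are integers, and $t=s/k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e$ for the vector of ones, $e_i$ for the coordinate vectors, and $\otimes$ for the entrywise product. The vector $z_U$ agrees with $z$ on $U$ and vanishes elsewhere; we also regard it as an element of $\mathbb R^U$. The matrix $A_U$ consists of the columns indexed by $U$. For a symmetric matrix $M$ we put $M[z]=z^TMz$, and $\preceq$ denotes the semidefinite order.

## 2 Optimal thresholding algorithms

We state the algorithms with index sets in place of the binary vectors used in [14, 15].

**OT and OTP Algorithms** [14]. Given $(A,y,k)$ and an initial point $x^0$, repeat the following steps with $\lambda=1$.

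- **S1.** Put $u^p=x^p+\lambda A^T(y-Ax^p)$, and let $U$ solve
$$\min_{|U|=k}\|y-A(u^p)_U\|.\tag{3}$$
- **S2.** For OT, put $x^{p+1}=(u^p)_U$. For OTP, let $x^{p+1}$ minimize $\|y-Az\|$ subject to $\operatorname{supp}(z)\subseteq\operatorname{supp}((u^p)_U)$.

A *stepsize rule* is any way of choosing $\lambda\in\mathbb R$ at each iteration. *Exact line search* minimizes (3) jointly over $U$ and $\lambda$. This minimum exists, since for each $U$ it is a least-squares problem in one variable. Unless a rule is mentioned, $\lambda=1$.

Our guarantees hold however ties in (3) are broken. We assume that $x^0$ is $k$-sparse; otherwise they apply from $x^1$ onward.

**Definition 2.1** [6]. The restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $s$-sparse $z$.

For a signal $x$, let $S$ index $k$ of its largest entries in magnitude. Then $y=Ax_S+\nu'$, where $\nu'=A(x-x_S)+\nu$.

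## 3 Guaranteed performance of OT and OTP

### 3.1 The function $\gamma$

Put $\Psi(f)=f/(1-f)^2$. For $L\in[1,2]$, let $J_L$ be the compact interval $\{f\in[0,1):\Psi(f)\le L\}$. On this interval define
$$a_L(f)=L-\Psi(f),\qquad b_L(f)=L\,\frac{\Psi(f)-f}{L-f}=L\left(1-\frac{a_L(f)}{L-f}\right).\tag{4}$$
The function $a_L$ decreases from $L$ to $0$, and $b_L$ increases from $0$ to $L$. These two functions will parametrize the examples in Section 4.

**Definition 3.1.** For $0<t\le2$, put $\mathcal P_t=\{\theta\in[0,1]^2:\theta_1+\theta_2=t\}$ and
$$\Omega_t(L)=\min_{f\in J_L}\ \max_{\theta\in\mathcal P_t}\ \big(\theta_1a_L(f)+\theta_2b_L(f)\big).\tag{5}$$
We define $\gamma(t)$ as the root $\delta\in(0,1)$ of $\Omega_t(1+\delta)=2\delta$.

The next lemma justifies this definition. It uses the following functions of $L$:
$$q=\sqrt{2L},\qquad r=\frac{q^2+2q}{q^2+2q+2},\qquad \mu=\sqrt{1-r^2},\qquad c=\frac{Lr}{1+r},$$
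$$\frac1{\sigma_0}=1+\frac2{(q+2)(q+1+1/q)}.$$
Since $\sqrt2\le q\le2$, direct substitution gives
$$\frac1{\sqrt2}\le r\le\frac45,\qquad \mu=1-L(1-r),\qquad c=\frac L2\left(1-\frac1{(1+q)^2}\right),\qquad \frac56<\sigma_0\le\frac78.\tag{6}$$

**Lemma 3.2.** *Let $L\in[1,2]$ and $0<t\le2$.*

*(i) There is $\theta\in\mathcal P_t$ with $\theta_2/\theta_1=\max\{t-1,\sigma_0\}$, and it satisfies $\theta_1a_L+\theta_2b_L\ge\Omega_t(L)$ on $J_L$. The minimum in (5) is attained in the interior of $J_L$.*

*(ii) One has $\Omega_t(L)\le tc$, with equality if $t\le1+\sigma_0$.*

*(iii) The function $\gamma$ is well defined and continuous. For $\delta\in(0,1)$, the difference $\Omega_t(1+\delta)-2\delta$ has the sign of $\gamma(t)-\delta$. For $t\le11/6$, $\gamma(t)$ is given by (2).*

*Proof.* Write $a=a_L$ and $b=b_L$. At $f_0=1-\mu=L(1-r)$ we have $\Psi(f_0)=L/(1+r)$. Hence $f_0$ is interior to $J_L$, and $a(f_0)=b(f_0)=c$. This gives $\Omega_t(L)\le tc$.

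Differentiating (4) yields $a'=-\Psi'$ and $b'=R\Psi'$, where
$$R(f)=\frac L{L-f}\left(1-\frac{1-b(f)/L}{\Psi'(f)}\right),\qquad \Psi'(f)=\frac{1+f}{(1-f)^3}.$$
Both $b$ and $\Psi'$ increase, so $R$ increases strictly from $R(0)=0$. Since $(1-f_0)^2=1-r^2$,
$$R(f_0)=1+\frac{1-r}{r}\cdot\frac{2f_0}{1+f_0}=\frac1{\sigma_0}.$$

Let $\sigma=\max\{t-1,\sigma_0\}$ and $\theta=\frac t{1+\sigma}(1,\sigma)\in\mathcal P_t$. The derivative of $\theta_1a+\theta_2b$ is $(\theta_2R-\theta_1)\Psi'$. This function is therefore minimized at the point $f_1\in(0,f_0]$ with $R(f_1)=1/\sigma$.

If $\sigma=\sigma_0$, then $a(f_1)=b(f_1)=c$. Otherwise $\theta=(1,t-1)$ and $a(f_1)>b(f_1)$. In both cases $\theta$ attains the inner maximum of (5) at $f_1$. Thus $(f_1,\theta)$ is a saddle point, which proves (i) and (ii).

The function $\Omega_t(L)$ is continuous in $(t,L)$. As $L$ grows, $J_L$ grows, $a_L(f)$ has slope one, and $b_L(f)$ does not increase. So $\Omega_t(L')\le\Omega_t(L)+L'-L$ for $L'>L$, and $\Omega_t(1+\delta)-2\delta$ is strictly decreasing in $\delta$. It is positive at $\delta=0$, and it is at most $8t/9-2<0$ at $\delta=1$. Its root is therefore unique and continuous in $t$. Finally, (2) is the equation $2\gamma=tc$ with $L=1+\gamma$. $\Box$

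### 3.2 Consequences of the RIP of order $s$

We now consider symmetric matrices indexed by the union of two disjoint sets $S$ and $O$, each of size $k$. We write $\operatorname{diag}(c_1,c_2)$ for the diagonal matrix with entries $c_1$ on $S$ and $c_2$ on $O$. Define
$$\mathcal B_s(\beta)=\{B:\ 0\le B[z]\le\beta\|z\|^2\text{ for all }s\text{-sparse }z\}.$$
This class is invariant under $B\mapsto\beta I-B$. Its members need not be positive semidefinite.

**Lemma 3.3.** *Let $B\in\mathcal B_s(\beta)$. If $\theta_1,\theta_2\in(0,1]$ and $\theta_1+\theta_2\le t$, then $B\preceq\operatorname{diag}(\beta/\theta_1,\beta/\theta_2)$. Moreover,*
$$B\preceq\frac{2\beta}tI,\qquad B_{SS}\preceq\frac\beta{\min\{t,1\}}I.$$

*Proof.* Fix $z$, and consider $g(w)=\beta\sum_iw_iz_i^2-B[w\otimes z]$ on the polytope $\{w\in[0,1]^{2k}:\sum_iw_i=s\}$. It is nonnegative at binary points. It is concave in each direction $e_i-e_j$, because $B[z_ie_i-z_je_j]\ge0$.

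A nonbinary point has two fractional entries $w_i,w_j$. Moving along one of the directions $\pm(e_i-e_j)$ makes one of them binary without increasing $g$. Repeating this step shows that $g\ge0$ on the polytope.

For the first assertion, increase $\theta$ until $\theta_1+\theta_2=t$ and take $w=\theta_1\mathbf e_S+\theta_2\mathbf e_O$. The second is the case $\theta_1=\theta_2=t/2$. The third is immediate for $t\ge1$, and follows from $w=t\mathbf e_S$ for $t<1$. $\Box$

We also need an averaging formula. For $v$ supported on one block $K\in\{S,O\}$, put
$$D[v]=\frac1{k-1}\sum_{i,j\in K,\ i<j}B[v_ie_i-v_je_j]\ \ge0.$$
Let $V$ be a uniformly random subset of $K$ of size $\alpha k$. Its indicators have variance $\alpha(1-\alpha)$ and covariance $-\alpha(1-\alpha)/(k-1)$. Hence $\mathbb E\,B[v_V]=\alpha^2B[v]+\alpha(1-\alpha)D[v]$.

Now sample the two blocks independently, with integer sizes $\alpha_1k$ and $\alpha_2k$ that sum to $s$. For $v$ supported on $S$ and $z$ supported on $O$, we obtain
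$$0\le B[\alpha_1v+\alpha_2z]+\alpha_1(1-\alpha_1)D[v]+\alpha_2(1-\alpha_2)D[z]\le\beta\big(\alpha_1\|v\|^2+\alpha_2\|z\|^2\big).\tag{7}$$
The next lemma is where the parity of $s$ drops out.

**Lemma 3.4.** *Let $B\in\mathcal B_s(\beta)$ and $1/2\le r\le1$. For $v$ supported on $S$ and $z$ supported on $O$,*
$$r\big(B[v]+B[z]\big)+2v^TBz\le\frac{(1+r)\beta}t\big(\|v\|^2+\|z\|^2\big).$$

*Proof.* Put $\Sigma=B[v]+B[z]$, $\Gamma=2v^TBz$, $\Delta=D[v]+D[z]$ and $N=\|v\|^2+\|z\|^2$. Let $\alpha=t/2$. Let $\eta=0$ for even $s$ and $\eta=1/(2k)$ for odd $s$. Then $\eta\le\alpha/3$ and $\eta\le1-\alpha$, and (7) applies to both pairs $(\alpha_1,\alpha_2)=(\alpha\pm\eta,\alpha\mp\eta)$.

Averaging the two upper bounds gives
$$(\alpha^2+\eta^2)\Sigma+(\alpha^2-\eta^2)\Gamma+(\alpha-\alpha^2-\eta^2)\Delta\le\beta\alpha N.$$
Averaging the two lower bounds, applied to $v/\alpha_1$ and $-z/\alpha_2$, gives
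$$\Sigma-\Gamma+\frac{\alpha-\alpha^2+\eta^2}{\alpha^2-\eta^2}\Delta\ge0.$$
Multiply the second inequality by $\zeta=\eta^2+\alpha^2\frac{1-r}{1+r}$ and subtract it from the first. Since $\zeta\le4\alpha^2/9\le(\alpha^2-\eta^2)/2$, the resulting coefficient of $\Delta$ is at least $(\alpha(1-\alpha)-3\eta^2)/2\ge0$. Dropping this term leaves $\frac{2\alpha^2}{1+r}(r\Sigma+\Gamma)\le\beta\alpha N$, as required. $\Box$

For orders close to $2k$ we need a different consequence of (7).

**Lemma 3.5.** *Let $B\in\mathcal B_s(\beta)$ and $t\ge7/4$. Let $\theta\in\mathcal P_t$ satisfy $\theta_2/\theta_1\le\max\{t-1,7/8\}$. There is a matrix $Z\succeq0$, vanishing outside $O\times O$, such that*
$$B+Z\succeq0,\qquad B+\tfrac14Z\preceq\operatorname{diag}(\beta/\theta_1,\beta/\theta_2).$$

*Proof.* Put $\tau=t-1$, $\Lambda=\operatorname{diag}(1,\tau)$ and $\Theta=\operatorname{diag}(\theta_1,\theta_2)$. Define $Z$ by $Z[h]=(1/\tau-1)D[h_O]$. With $(\alpha_1,\alpha_2)=(1,\tau)$, inequality (7) reads
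$$0\le(B+Z)[\Lambda h]\le\beta\Lambda[h].$$
This proves $B+Z\succeq0$, and it settles the case $\Theta=\Lambda$.

Otherwise $\tau<\theta_2/\theta_1\le7/8$, so $8t/15\le\theta_1<1$. Then $\Theta=(1-\pi)\Lambda+\pi\frac t2I$, where
$$0<\pi=\frac{2(1-\theta_1)}{2-t}\le\frac{16}{15}-\frac2{15(2-t)}\le\frac8{15}.$$
The quadratic form $B+Z$ is convex. Together with $B\preceq(2\beta/t)I$, this gives
$$(B+Z)[\Theta h]\le(1-\pi)\beta\Lambda[h]+\frac{\pi t^2}4\left(\frac{2\beta}t\|h\|^2+Z[h]\right)=\beta\Theta[h]+\pi\left(\frac t{2\theta_2}\right)^2Z[\Theta h].$$
Since $t/(2\theta_2)\le t/(2\tau)\le7/6$, the last coefficient is at most $98/135<3/4$. Replacing $h$ by $\Theta^{-1}h$ completes the proof. $\Box$

### 3.3 RIP bound of order $s$

Let $\mathcal G_s(\delta)$ be the class of matrices $G$ with $(1+\delta)I-G\in\mathcal B_s(2\delta)$. If $\delta_s\le\delta$, the Gram matrix of at most $2k$ columns of $A$ belongs to this class once it is padded with an identity block to size $2k$. For $G\succ0$ we write
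$$X=G_{SS},\qquad H=G_{SS}-G_{SO}G_{OO}^{-1}G_{OS}.$$
Recall that $H[v]=\min\{G[h]:h_S=v\}$, so $0\prec H\preceq X$. The next lemma reduces convergence to an inequality between $X$ and $H$.

**Lemma 3.6.** *Let $\delta_s\le\delta$ and $\rho_0,\delta'\in[0,1)$. Suppose that every $G\in\mathcal G_s(\delta)$ satisfies $G\succeq I/9$, $\|I-X\|\le\delta'$, and*
$$\lambda X\preceq2I,\qquad (I-\lambda H)X(I-\lambda H)\preceq\rho_0^2H\tag{8}$$
*for some $\lambda>0$, which may depend on $G$. Then OT and OTP with exact line search satisfy*
$$\|x^p-x_S\|\le3\rho^p\|A(x^0-x_S)\|+\frac6{1-\rho}\|\nu'\|,\tag{9}$$
*where $\rho<1$ depends only on $\rho_0$ and $\delta'$. If (8) always holds with $\lambda=1$, then (9) also holds for OT and OTP with unit stepsize.*

*Proof.* The hypotheses imply that $\delta_k\le\delta'$ and that $\|z\|\le3\|Az\|$ for every $2k$-sparse $z$. Put $h=x_S-x^p$ and $g=A^TAh$. Choose $T\supseteq\operatorname{supp}(x^p)$ with $|T|=k$. Let $G$ be the padded Gram matrix of the columns in $S\cup T$, and take $\lambda$ as in (8).

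The residual for a set $U$ and a stepsize $\lambda'$ is
$$A\big(x_S-(x^p+\lambda'g)_U\big)+(I-\lambda'A_UA_U^T)\nu'.$$
For $(U,\lambda')=(S,\lambda)$ and $(T,1)$, the second term has norm at most $\|\nu'\|$. The algorithm does at least as well as both choices, and the pursuit step cannot increase the residual. Thus
$$\|A(x^{p+1}-x_S)\|\le\min\big\{\|A(h-\lambda g)_S\|,\ \|A(h-g_T)\|\big\}+2\|\nu'\|.\tag{10}$$

Let $\Pi$ be the orthogonal projector onto the span of the columns in $T\setminus S$. Write $\Pi Ah=Ad$, with $d$ supported on $T\setminus S$. We have $H=A_S^T(I-\Pi)A_S$, so $H[h_S]\le\|Ah\|^2$ and $g_S=Hh_S+A_S^TAd$. By (8),
$$\|A(h-\lambda g)_S\|\le\rho_0\|Ah\|+2\|Ad\|.$$
Also $\|Ad\|^2=g^Td\le3\|g_T\|\,\|Ad\|$. Consequently,
$$\|A(h-g_T)\|^2\le\|Ah\|^2-(1-\delta')\|g_T\|^2\le\|Ah\|^2-\frac{1-\delta'}9\|Ad\|^2.$$

Use the first estimate if $\|Ad\|\le\frac{1-\rho_0}4\|Ah\|$, and the second otherwise. The minimum in (10) is then at most $\rho\|Ah\|$, where
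$$\rho=\max\left\{\frac{1+\rho_0}2,\ \Big(1-\frac{(1-\delta')(1-\rho_0)^2}{144}\Big)^{1/2}\right\}<1.$$
Iterating (10) proves (9). $\Box$

We next connect (8) with the functions in (4).

**Lemma 3.7.** *Let $1<L<2$, $0<\theta_2\le\theta_1$ and $\beta>0$. Suppose that*
$$\theta_1a_L(f)+\theta_2b_L(f)>\beta\quad\text{for all }f\in J_L.\tag{11}$$
*Then $\varepsilon^2:=1-\beta/(L\theta_2)$ is positive, and there is $\rho_0<1$, depending only on $(L,\theta,\beta)$, with the following property. If $G=LI-B\succ0$, and some $Z\succeq0$ vanishing outside $O\times O$ satisfies*
$$B+Z\succeq0,\qquad B+\varepsilon^2Z\preceq\operatorname{diag}(\beta/\theta_1,\beta/\theta_2),$$
*then (8) holds with $\lambda=1$.*

*Proof.* At the right endpoint of $J_L$, (11) gives $L\theta_2>\beta$. Put $\sigma=\theta_2/\theta_1$. For $v$ supported on $S$ and any $h$, we have $Zv=0$, and hence
$$\begin{aligned}(1-\varepsilon^2)\big(B[h]-B[v]\big)&=(B+\varepsilon^2Z)[h-\varepsilon v]-(B+Z)[v-\varepsilon h]\\&\le\frac\beta{\theta_1}\|h_S-\varepsilon v\|^2+\frac\beta{\theta_2}\|h_O\|^2.\end{aligned}$$
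Divide by $1-\varepsilon^2$ and substitute $B=LI-G$. The terms in $\|h_O\|^2$ cancel. Minimizing over $h_O$ and writing $z=h_S$, we obtain
$$X[v]\le H[z]+L\big(\|v\|^2-\|z\|^2+\sigma\|z-\varepsilon v\|^2\big)\qquad(v,z\in\mathbb R^S).\tag{12}$$

Put $f_-=L-\beta/\theta_1$. Then $f_->L(1-\sigma)\ge0$. Since $G\succeq\operatorname{diag}(f_-,L\varepsilon^2)$ and $B_{SS}\succeq0$, we have $f_-I\preceq H\preceq X\preceq LI$. The right side of (12) is therefore strictly convex in $z$. Its minimum gives
$$X\preceq\phi(H),\qquad \phi(f)=L-\frac{L\theta_2-\beta}{\theta_1}\cdot\frac{L-f}{f-L(1-\sigma)}.$$

We claim that $(1-f)^2\phi(f)<f$ on $[f_-,L]$. If $f\in J_L$, then by (4) the inequality (11) can be written as
$$L\theta_2-\beta>\theta_1a_L(f)\,\frac{f-L(1-\sigma)}{L-f}.$$
This says exactly that $\phi(f)<\Psi(f)$. If $f\notin J_L$, we use $\phi(f)\le L$ and $L(1-f)^2<f$. The latter holds by the definition of $J_L$ when $f<1$. When $1\le f\le L$, it follows from $(f-1)^2/f\le(L-1)^2/L<1/L$.

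Let $\rho_0^2<1$ be the maximum of $(1-f)^2\phi(f)/f$ on $[f_-,L]$. Then $(I-H)X(I-H)\preceq(I-H)^2\phi(H)\preceq\rho_0^2H$. $\Box$

We can now prove the main result of this section.

**Theorem 3.8.** *Let $k\ge2$, $2\le s\le2k$, $0<\delta<\gamma(s/k)$ and $\delta_s\le\delta$. For every signal $x$, noise vector $\nu$ and $k$-sparse initial point, the iterates of OT and OTP satisfy (9), where $\rho<1$ depends only on $\delta$ and $s/k$. In particular, if $x$ is $k$-sparse and $\nu=0$, they converge linearly to $x$.*

*Proof.* We verify the hypotheses of Lemma 3.6 with $\lambda=1$. Put $L=1+\delta$ and $\beta=2\delta$, and let $q,r,\mu,c$ be as in Section 3.1. By Lemma 3.2 and (6),
$$\beta<\Omega_t(L)\le tc,\qquad \mu=Lr-\delta.$$
Let $G\in\mathcal G_s(\delta)$ and $B=LI-G$. Apply Lemma 3.3 to $B$ and to $\beta I-B$. This gives
$$G\succeq(L-2c)I=L\frac{1-r}{1+r}I\succeq\frac19I,\qquad \|I-X\|\le\delta':=\max\{\delta,\ \beta/t-\delta\}.$$
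Since $\beta/t-\delta<c-\delta<\mu$, we have $\delta'<1$. It remains to prove the second inequality in (8).

***Case 1.*** $\delta<\mu$, or equivalently $\beta<Lr$. Then $\delta'<\mu$. Since $(1+r)\beta/t<Lr$, Lemma 3.4 gives
$$-2v^TGz\le r\big(G[v]+G[z]\big)$$
for $v$ supported on $S$ and $z$ supported on $O$. Replacing $v$ by $rv$ shows that $G[v+z]\ge(1-r^2)G[v]$. Hence $X\preceq H/\mu^2$.

Next take $\theta_1=\min\{1,t/(1+r)\}$ and $\theta_2=r\theta_1$ in Lemma 3.3. We have $\beta/\theta_1<Lr$ and $\beta/\theta_2<L$, so $H\succeq(L-\beta/\theta_1)I$. Also $H\preceq X\preceq(1+\delta')I$. Therefore
$$\|I-H\|\le\mu':=\max\{\delta',\ \beta/\theta_1-\delta\}<\mu.$$
Thus (8) holds with $\rho_0=\mu'/\mu$.

***Case 2.*** $\delta\ge\mu$, or equivalently $\beta\ge Lr$. By (6), $\delta\ge3/5$. Hence $q>7/4$ and $r>3/4$. It follows that $t>\beta/c\ge1+r>7/4$.

Take $\theta$ from Lemma 3.2(i). It satisfies (11) and the hypothesis of Lemma 3.5. Moreover,
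$$\varepsilon^2=1-\frac\beta{L\theta_2}\le\frac{1-\delta}{1+\delta}\le\frac14.$$
The matrix $Z$ of Lemma 3.5 therefore meets the conditions of Lemma 3.7, and (8) follows. $\Box$

## 4 Sharpness of the RIP bound

In this section the measurements are exact. We specify each example by a positive definite $2k\times2k$ matrix $G$ and take
$$A=\begin{pmatrix}G^{1/2}&0\\0&F\end{pmatrix}.\tag{13}$$
The columns of $F\in\mathbb R^{N\times(N+1)}$ are the unit vertices of a regular simplex centred at the origin. Thus $m<n$, and the constant of order $s$ of $F$ is at most $(s-1)/N$. We take $N$ large enough for the required RIP bound. The signals, iterates and gradients below all vanish on the coordinates of $F$.

**Theorem 4.1.** *Let $k\ge2$, $2\le s\le2k$ and $\gamma(s/k)\le\delta<1$. There are a matrix $A$ with $\delta_s\le\delta$ and vectors $x,\bar x$ with disjoint supports of size $k$ that have the following property. For $y=Ax$, the constant sequence $x^p=\bar x$ is a run of both OT and OTP. If $\delta>\gamma(s/k)$, it is the only run starting at $\bar x$.*

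*Proof.* Put $L=1+\delta$, and let $f$ be an interior minimizer in (5). For $\xi\in[\Psi(f),L)$ define
$$a=L-\xi,\qquad b=L\frac{\xi-f}{L-f}.$$
If $\delta=\gamma(t)$, take $\xi=\Psi(f)$. If $\delta>\gamma(t)$, take $\xi$ slightly larger than $\Psi(f)$. By Lemma 3.2(iii), in both cases $\theta_1a+\theta_2b\le2\delta$ for all $\theta\in\mathcal P_t$. Note that $a,b>0$ and
$$L-b=\frac{La}{L-f},\qquad L-a-b=\frac{af}{L-f}>0.$$

Set
$$v=\frac{\sqrt a\,\mathbf e_S+\sqrt b\,\mathbf e_O}{\sqrt k},\qquad G=LI-vv^T,\qquad x=\frac{\mathbf e_S}{\sqrt k},\qquad \bar x=-\frac{\sqrt{ab}}{L-b}\,\frac{\mathbf e_O}{\sqrt k}.$$
Then $G\succ0$. A principal submatrix indexed by a set $V$ of size $s$ has eigenvalues $L$ and $L-\|v_V\|^2\ge1-\delta$. So (13) has $\delta_s\le\delta$. Direct computation gives $G(x-\bar x)=fx$. The gradient step at $\bar x$ is therefore $u=\bar x+fx$.

Suppose that $U$ contains $\alpha_1k$ indices of $S$ and $\alpha_2k$ indices of $O$. Its squared residual is
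$$Q(\alpha_1,\alpha_2)=L\|x-u_U\|^2-\big(v^T(x-u_U)\big)^2.$$
Both $\|x-u_U\|^2$ and $v^T(x-u_U)$ are affine in $(\alpha_1,\alpha_2)$. Hence $Q$ is concave on the triangle $\alpha_1,\alpha_2\ge0$, $\alpha_1+\alpha_2\le1$. At the vertices,
$$Q(0,1)=f,\qquad Q(1,0)=\xi(1-f)^2\ge f,\qquad Q(0,0)=\xi>f.$$
Thus $U=O$ solves (3), and it is the only solution if $\xi>\Psi(f)$. Finally, $u_O=\bar x$, and $\bar x$ is the least-squares solution on $O$ because the gradient vanishes there. $\Box$

The algorithms are usually started at zero. One extra coordinate steers them from zero into the example above.

**Theorem 4.2.** *Let $k\ge3$, $2\le s\le2k-2$ and $\gamma(s/(k-1))<\delta<1$. There are a matrix $A$ with $\delta_s\le\delta$ and a signal with $k$ nonzero entries such that, with exact measurements and $x^0=0$, every iterate of OT and OTP misses at least $k-1$ indices of its support.*

*Proof.* Take $A_0,x,\bar x,f,\xi,O$ from the preceding proof, with sparsity $k-1$ and a constant strictly between $\gamma(s/(k-1))$ and $\delta$. Since $G$ is invertible, there is $z$ with $A_0^TA_0z=\bar x$. For small $\eta>0$ put
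$$A=\begin{pmatrix}A_0&\eta A_0(z-x)\\0&1\end{pmatrix},$$
and take the signal $(x,1/\eta)$. By continuity, $\delta_s\le\delta$ for small $\eta$. The measurements are $y=(A_0z,1/\eta)$.

A tilde will denote subtraction of $(0,1/\eta)$, and $\tilde x=(x,0)$ is the shifted signal. Then
$$\tilde u^0=\big(\bar x,\ \eta(z-x)^T\bar x\big),\qquad \tilde u^p=\tilde x^p+A^TA(\tilde x-\tilde x^p).$$
A set $U$ that omits the last index $n$ has residual at least $1/\eta$. A set that contains $n$ has residual $\|A(\tilde x-\tilde u_U)\|$.

Consider the latter expression at $\eta=0$. For both $\tilde u=(\bar x+fx,0)$ and $\tilde u=(\bar x,0)$, its unique minimizer is $T=O\cup\{n\}$. The first case was proved above. The second follows from the same argument, now with $Q(1,0)=\xi$. By continuity, these two vectors have fixed neighbourhoods in which (3) selects $T$ for all small $\eta$.

Let $\hat x$ minimize $\|A(\tilde x-w)\|$ over vectors $w$ supported on $T$. As $\eta\to0$, both $\hat x$ and $\tilde u^0$ tend to $(\bar x,0)$. So the first step selects $T$, and $\|\tilde x^1-\hat x\|\to0$.

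Suppose that $\tilde x^p$ is supported on $T$ and $\|\tilde x^p-\hat x\|\le\|\tilde x^1-\hat x\|$. Then $\tilde u^p\to(\bar x+fx,0)$ as $\eta\to0$, uniformly over such points. Hence $T$ is selected again. The difference $\tilde x^{p+1}-\hat x$ equals $(I-A_T^TA_T)(\tilde x^p-\hat x)$ for OT, and it is zero for OTP. Since $0\prec A_T^TA_T\prec2I$ for small $\eta$, induction shows that all iterates are supported on $T$. $\Box$

We can now answer the question of Zhao and Luo. Here *recovery* means convergence to every $k$-sparse signal from its exact measurements.

**Corollary 4.3.** *The number $\gamma(1)=0.270399\ldots$ is the positive root of $9\gamma^4+6\gamma^3+4\gamma^2+2\gamma=1$. The following statements hold for both OT and OTP.*

*(i) For every $k\ge2$, the condition $\delta_k<\gamma(1)$ guarantees recovery from all initial points, and no larger constant does.*

*(ii) No larger constant guarantees recovery from $x^0=0$ for all $k$.*

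*(iii) The condition $\delta_{k+1}<1/3$ guarantees recovery from all initial points for $2\le k\le5$, but not for any $k\ge6$.*

*Proof.* At $t=1$ and $L=1+\gamma(1)$ we have $c=2\gamma$, so $r=2\gamma/(1-\gamma)$. The identity $(1-L(1-r))^2=1-r^2$ becomes $\gamma^2(1+3\gamma)^2=(1-3\gamma)(1+\gamma)$, which is the stated quartic.

Theorems 3.8 and 4.1 give (i). Theorem 4.2 gives (ii), because $\gamma(k/(k-1))\to\gamma(1)$. For (iii), apply Lemma 3.2 with $L=4/3$ and $t=1+1/k$. It shows that $\gamma(t)-1/3$ has the sign of $q^2+2q-k$, where $q=\sqrt{8/3}$ and $q^2+2q=5.93\ldots$. $\Box$

## 5 Performance with arbitrary stepsizes

In the example of Theorem 4.1 the gradient is parallel to the signal, so the longer step $\lambda=1/f$ recovers it at once. One might therefore hope that a good stepsize rule reaches $1/3$. We show that the best constant valid for all $k\ge3$ is $2/7$. In this section $s=k$.

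### 5.1 RIP bound for exact line search

By Lemma 3.3, the eigenvalues of $B\in\mathcal B_k(\beta)$ lie in $[-\beta,2\beta]$. The next lemma shows that a negative eigenvalue lowers the upper end.

We use the following fact. Let $E_j$ be the $j$th elementary symmetric polynomial. Then
$$\mathcal C=\{\xi\in\mathbb R^{2k}:E_j(\xi)\ge0\text{ for }1\le j\le k\}$$
is a convex cone (Gårding [9]; see [2, Section 4.1]). It is permutation invariant and contains the nonnegative orthant. As observed in [2], it contains the eigenvalue vector of every matrix whose $k\times k$ principal submatrices are positive semidefinite. Indeed, $E_j$ of that vector is the sum of the principal minors of order $j$.

**Lemma 5.1.** *Let $k\ge3$, $\beta>0$ and $B\in\mathcal B_k(\beta)$. Let $\eta\ge0$ be the least number such that $B+\eta I\succeq0$. Then $B\preceq(2\beta-\eta/3)I$.*

*Proof.* Scale so that $\beta=1$, and let $\ell$ be the largest eigenvalue. Since $\ell\le2$ and $\eta\le1$, we may assume that $\eta>0$ and $\ell>5/3$.

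Let $d$ be the mean of the other $2k-2$ eigenvalues, after removing $\ell$ and $-\eta$. Averaging over their permutations, for both $B$ and $I-B$, gives
$$(\ell,d,\dots,d,-\eta)\in\mathcal C,\qquad (1-\ell,1-d,\dots,1-d,1+\eta)\in\mathcal C.$$
If $d\le0$, adding a nonnegative vector to the first point gives $(\ell,0,\dots,0,-\eta)\in\mathcal C$, which contradicts $E_2\ge0$. So $d>0$. The second point gives $d<1$ in the same way.

Put $\Sigma=\ell-\eta\in(0,2)$. We have $\binom{2k-2}k=\binom{2k-2}{k-2}$, and $\binom{2k-2}{k-1}$ is $k/(k-1)\le3/2$ times this number. Applying $E_k\ge0$ to the two points therefore yields
$$\ell\eta\le d^2+\tfrac32d\Sigma,\qquad (\ell-1)(1+\eta)\le(1-d)^2+\tfrac32(1-d)(2-\Sigma).$$
With $P(d)=d^2+\frac32d\Sigma$ and $d_0=1-\Sigma/2$, these inequalities say
$$\ell\eta\le\min\{P(d),\ P(d)+5(d_0-d)\}.$$
On $[0,1]$ the first expression increases and the second decreases. Hence $\ell\eta\le P(d_0)=(1-\Sigma/2)(1+\Sigma)$, which rearranges to
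$$(\ell-\tfrac12)^2+(\eta+\tfrac12)^2\le\tfrac52.$$
By the Cauchy–Schwarz inequality, $3(\ell-\frac12)+(\eta+\frac12)\le5$. This is the assertion. $\Box$

**Theorem 5.2.** *Let $k\ge3$ and $\delta_k\le\delta<2/7$. For every signal, noise vector and $k$-sparse initial point, OT and OTP with exact line search satisfy (9), where $\rho<1$ depends only on $\delta$.*

*Proof.* Increasing $\delta$ if necessary, assume that $\kappa:=2\delta/(1+\delta)$ lies in $[5/12,4/9)$. Put $\theta=(8/15,7/15)$ and $\Theta=\operatorname{diag}(\theta_1,\theta_2)$.

At $L=2$ we have $\sigma_0=7/8$ and $c=8/9$. By Lemma 3.2, $\theta_1a_2+\theta_2b_2\ge8/9>2\kappa$ on $J_2$. By continuity, we can fix $L\in(1,2)$, depending only on $\delta$, such that (11) holds with $\beta=\kappa L$.

Let $G\in\mathcal G_k(\delta)$. Then $\|I-X\|\le\delta$, and Lemma 3.3 gives $G\succeq(1-3\delta)I\succeq I/9$. Apply Lemma 5.1 to $B=I-G/(1+\delta)\in\mathcal B_k(\kappa)$. The matrix $B'=B+\eta I$ satisfies
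$$0\preceq B'\preceq2(\kappa+\eta/3)I,\qquad B'_{SS}\preceq(\kappa+\eta)I.$$
Since $\Theta h=\frac1{15}h_S+\frac{14}{15}\cdot\frac h2$, convexity gives
$$\begin{aligned}B'[\Theta h]&\le\tfrac1{15}(\kappa+\eta)\|h_S\|^2+\tfrac7{15}(\kappa+\tfrac13\eta)\|h\|^2\\&=\tfrac8{15}(\kappa+\tfrac5{12}\eta)\|h_S\|^2+\tfrac7{15}(\kappa+\tfrac13\eta)\|h_O\|^2\ \le\ \kappa(1+\eta)\Theta[h].\end{aligned}$$

Choose $\lambda=L/((1+\delta)(1+\eta))$. Then
$$LI-\lambda G=\frac L{1+\eta}B',\qquad 0\preceq LI-\lambda G\preceq\kappa L\,\Theta^{-1}.$$
Lemma 3.7 applies to $\lambda G$ with $Z=0$. The corresponding block and Schur complement are $\lambda X$ and $\lambda H$, so (8) holds for $G$ with this $\lambda$. Lemma 3.6 completes the proof. $\Box$

### 5.2 A point fixed under every stepsize

**Theorem 5.3.** *Let $k$ be a multiple of $8$ and $\delta>2/7$. There are a matrix $A$ with $\delta_k\le\delta$ and vectors $x,\bar x$ with disjoint supports of size $k$ that have the following property. For $y=Ax$, OT and OTP started at $\bar x$ remain at $\bar x$ under every stepsize rule, however ties are broken.*

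*Proof.* We may assume that $\delta<1/3$. Write $\kappa=2\delta/(1+\delta)=1/(2+g)$, so that $0<g<1/4$. Use (13) with
$$G=(1+\delta)\Big(I-\frac\kappa k\mathbf e\mathbf e^T\Big).$$
This matrix is positive definite because $2\kappa<1$. Its $k\times k$ principal submatrices have eigenvalues $1\pm\delta$.

Put $\alpha=3/8$ and $\zeta=g/\alpha$. Choose $S_1\subset S$ with $|S_1|=\alpha k$, and set
$$x=\mathbf e_S+\zeta\mathbf e_{S_1},\qquad \bar x=-\mathbf e_O.$$
Then $G(x-\bar x)=(1+\delta)\zeta\mathbf e_{S_1}$. So $\bar x$ is the least-squares solution on $O$. Every gradient step has the form $u=\bar x+\xi\mathbf e_{S_1}$ for some $\xi\in\mathbb R$.

Suppose that $U$ contains $\alpha_1k$ indices of $S_1$ and omits $\alpha_2k$ indices of $O$. Since $|U|=k$, the pair $(\alpha_1,\alpha_2)$ lies in the quadrilateral $0\le\alpha_1\le\alpha$, $\alpha_1\le\alpha_2\le1$. It equals $(0,0)$ only for $U=O$. From $u_U-\bar x=\xi\mathbf e_{U\cap S_1}+\mathbf e_{O\setminus U}$ we obtain
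$$\frac{G[x-u_U]-G[x-\bar x]}{(1+\delta)k}=\alpha_1(\xi^2-2\zeta\xi)+\alpha_2-\kappa(\alpha_1\xi+\alpha_2)^2=:Q(\alpha_1,\alpha_2).$$
For fixed $\xi$, the function $Q$ is concave and $Q(0,0)=0$. It suffices to show that $Q$ is positive at the other three vertices. We have $Q(0,1)=1-\kappa>0$ and
$$Q(\alpha,\alpha)=\alpha\big[(1-\alpha\kappa)(\xi^2+1)-2(\zeta+\alpha\kappa)\xi\big],$$
$$Q(\alpha,1)=\alpha(1-\alpha\kappa)\xi^2-2\alpha(\zeta+\kappa)\xi+1-\kappa.$$
These are positive for all $\xi$ provided that
$$\zeta+2\alpha\kappa<1,\qquad \alpha(\zeta+\kappa)^2<(1-\alpha\kappa)(1-\kappa).$$
After division by $\kappa$ and $\kappa^2$ respectively, the conditions become
$$\tfrac{13}3g+\tfrac83g^2<\tfrac54,\qquad \tfrac{11}8g+g^2+\tfrac83g^2(2+g)^2<\tfrac54.$$
Both left sides are increasing in $g>0$ and equal $5/4$ at $g=1/4$. So both conditions hold, and $U=O$ is the unique solution of (3) for every stepsize. $\Box$

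The same example applies to the heavy-ball algorithms HBOT and HBOTP of [11], for all values of their parameters. If their two initial points equal $\bar x$, the momentum term vanishes at every iteration.

## 6 Comparison with previous bounds

The table lists the bounds on $\delta_{tk}$, rounded to three decimals. The earlier bound at $t=1$ is for even $k$.

| $t$ | $1/2$ | $1$ | $4/3$ | $3/2$ | $7/4$ | $15/8$ | $2$ |
|---|---|---|---|---|---|---|---|
| OT and OTP, stated in [14, 15] | | 0.227 | | | | | 0.535 |
| OT and OTP, exact bound $\gamma(t)$ | 0.117 | 0.270 | 0.402 | 0.480 | 0.617 | 0.697 | 0.763 |
| $\ell_1$-minimization [4, 5, 12] | 0.143 | 0.333 | 0.500 | 0.577 | 0.655 | 0.683 | 0.707 |

For $t\le4/3$, the bound for $\ell_1$-minimization solves $4\delta/(1+\delta)=t$. The factor in parentheses in (2) thus measures exactly what OT and OTP lose at these orders. Numerically, the comparison reverses near $t=1.84$.

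The lowest order $s=2$ gives a coherence condition. For a matrix with unit columns, $\delta_2$ is the mutual coherence. OT and OTP therefore recover every $k$-sparse signal when the coherence is below $\gamma(2/k)$, which by (2) equals $(\sqrt2-1+o(1))/k$ as $k\to\infty$.

## 7 Conclusions

For $k\ge2$ and $2\le s\le2k$, the exact RIP bound for recovery by OT and OTP from all initial points is $\delta_s<\gamma(s/k)$. At order $k$, the bound of Zhao and Luo can be improved to $0.270399\ldots$ and no further. If the stepsize may be chosen freely at each iteration, the best constant valid for all $k\ge3$ and all initial points is $2/7$, and exact line search attains it. We do not know whether a constant stepsize can attain $2/7$. The exact bounds at order $k$ for the convex relaxations of OT and OTP in [14, 15] are also not determined here.

## References

[1] A. A. Ageev and M. I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, *J. Comb. Optim.*, 8 (2004), 307–328.

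[2] G. Blekherman, S. S. Dey, K. Shu and S. Sun, Hyperbolic relaxation of $k$-locally positive semidefinite matrices, arXiv:2012.04031.

[3] T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.*, 27 (2009), 265–274.

[4] T. T. Cai and A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, *Appl. Comput. Harmon. Anal.*, 35 (2013), 74–93.

[5] T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inform. Theory*, 60 (2014), 122–132.

[6] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory*, 51 (2005), 4203–4215.

[7] M. E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, *IEEE Trans. Inform. Theory*, 55 (2009), 2203–2214.

[8] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.*, 49 (2011), 2543–2563.

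[9] L. Gårding, An inequality for hyperbolic polynomials, *J. Math. Mech.*, 8 (1959), 957–965.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[11] Z.-F. Sun, J.-C. Zhou and Y.-B. Zhao, Heavy-ball-based optimal thresholding algorithms for sparse linear inverse problems, arXiv:2305.03247.

[12] R. Zhang and S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$, *IEEE Trans. Inform. Theory*, 64 (2018), 1699–1705.

[13] R. Y. Zhang, Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO, arXiv:2608.29018.

[14] Y.-B. Zhao, Optimal $k$-thresholding algorithms for sparse optimization problems, *SIAM J. Optim.*, 30 (2020), 31–55; arXiv:1909.00717.

[15] Y.-B. Zhao and Z.-Q. Luo, Analysis of optimal thresholding algorithms for compressed sensing, arXiv:1912.10258.
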